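\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Testing the parametric form of a convex conditional variance: minimax rates for index models with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether the conditional variance in a regression with $p$ covariates belongs to a parametric family of convex functions of $r$ linear indices, with $r$ fixed. The alternative is any convex variance function of all $p$ covariates with a bounded fourth moment. Suppose that the mean and the null model can be fitted at the usual rates, and that the covariates either have a known, smooth, strongly log-concave density or are normal with unknown parameters. Our test then detects, uniformly, all alternatives at an $L_1$ distance of order
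$$ n^{-4/(8+r)}+(p/n)^{1/4}n^{-1/(4+r)}+(p/n)^{1/2}. $$
In particular, $n\gg p$ observations suffice. The rate is minimax optimal for standard normal covariates and $p\le n/\log n$, when the family contains a strongly convex link and the errors are restricted only by conditional moments. It remains optimal for independent normal errors if $r\le4$ and $p\le\sqrt n$. For fixed $p$, the rate $n^{-4/(8+r)}$ is attained without knowing the covariate density. For growing $p$ and errors restricted only by moments, some knowledge of this density is necessary: without it, no test can detect all alternatives at distance $c/\log n$ while $n\le\exp(cp^{1/5})$.
\end{abstract}

\section{Introduction}
Weighted estimation, calibration and prediction intervals all rely on a model for the conditional variance, so this model should be checked before it is used. We work with the regression
\begin{equation}\label{1.1}
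Y=m(X)+\sigma(X)\varepsilon,\qquad E(\varepsilon|X)=0,\quad E(\varepsilon^2|X)=1,
\end{equation}
in which $Y$ is real and $X\in\mathbb R^p$. Common variance models depend on $x$ through one or a few linear indices, and many of them are convex. Examples are $\exp(\theta^\top x)$, $1+|\theta^\top x|$ and $1+(\theta^\top x)^2$.

Several checks of a parametric variance function are available. Wang and Zhou (2007) smoothed the squared residuals. Dette et al.\ (2007) and Koul and Song (2010) used empirical processes. Hu, Li and Tan (2022) used the distance covariance between the covariates and the standardized residuals, with the aim of weakening the effect of $p$. The rate $n^{-1/2}$ reported for such global tests refers to one fixed direction of departure in a fixed dimension. It does not tell us how close a fitted model that passes the test is to the truth. That requires uniform power, and under smoothness conditions alone uniform power deteriorates quickly with $p$. For twice differentiable alternatives the classical testing rate is $n^{-4/(8+p)}$; see Ingster and Suslina (2003), Guerre and Lavergne (2002) and Arias-Castro et al.\ (2018). For variance functions, Kotekal and Kundu (2023) found minimax rates for testing homoscedasticity with one covariate.

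Other authors have exploited the index structure of the null model, mainly for the mean. Stute and Zhu (2002) examined the residuals along the fitted index. Guo et al.\ (2016), Tan and Zhu (2019) and Maistre and Patilea (2019) built tests that behave like univariate ones under the null and still detect fixed departures in other directions. These tests are subject to the same minimax bounds over smoothness classes.

Convexity has been used for testing when the null is affine or constant. Sen and Meyer (2017) checked linear models by shape-restricted fits, and Wei et al.\ (2019) studied minimax rates for testing against convex cones. Xu et al.\ (2016) showed that convexity makes the relevant variables of a regression easy to find. The closest earlier idea is due to De, Nadimpalli and Servedio (2023). They used squared norms to distinguish $N(0,I_p)$ from its restriction to an unknown convex set with $O(p)$ observations. A curved null function raises a further difficulty, because the difference between the true and the fitted function is then no longer convex.

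In this paper we show that, among convex variance functions, an index model can be checked without the curse of dimensionality. For $r$ indices put
\begin{equation}\label{1.2}
\rho_{n,p}=\rho_1+\rho_2+\rho_3,\qquad \rho_1=n^{-4/(8+r)},\quad \rho_2=(p/n)^{1/4}n^{-1/(4+r)},\quad \rho_3=(p/n)^{1/2}.
\end{equation}
We assume bounded fourth moments and standard rates for the preliminary estimators. When the covariate density is known, smooth and strongly log-concave, or is normal with unknown parameters, our test detects every convex alternative at $L_1$ distance $C\rho_{n,p}$. No index structure, sparsity or further smoothness is asked of the alternative. For normal covariates and a null family containing a strongly convex link, we prove that each of the three terms is needed. We also study a density that is known only to lie in the strongly log-concave class. This costs nothing in the rate for fixed $p$, whereas for growing $p$ it rules out every polynomial rate. To our knowledge these minimax results are new.

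Section 2 builds the test. Section 3 states the upper and lower bounds. Section 4 treats a model from Hu et al.\ (2022), and Section 5 lists what remains open. The proofs are collected in the Appendix.

\section{Test statistic construction}
Write $v=\sigma^2$, let $\|\cdot\|_s$ be the $L_s$ norm under the law of $X$, and let $|\cdot|$ be the Euclidean or Frobenius norm. Fix $K\ge4$ and let $\mathcal V$ be the set of positive convex functions on $\mathbb R^p$ with $\|v\|_4\le K$. The null family $\mathcal M\subset\mathcal V$ consists of functions $G(A^\top x)$, where $A$ is a $p\times r$ matrix with orthonormal columns and $1\le r<p$. Both $G$ and $A$ may depend on the unknown parameter. The hypotheses are
$$ H_0:\ v\in\mathcal M,\qquad\qquad H_1(\rho):\ v\in\mathcal V\ \text{ and }\ \inf_{v'\in\mathcal M}\|v-v'\|_1\ge\rho. $$

For convenience the sample consists of $2n$ independent copies of $(X,Y)$. One half gives estimators $\hat m$ and $\hat v=\hat G(\hat A^\top\cdot)\in\mathcal M$. Complete $\hat A$ to an orthogonal matrix $(\hat A,\hat A_\perp)$ and use the coordinates
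$$ T=\hat A^\top X\in\mathbb R^r,\qquad Z=\hat A_\perp^\top X\in\mathbb R^q,\qquad q=p-r. $$
On the other half compute $R_i=\{Y_i-\hat m(X_i)\}^2-\hat v(X_i)$, $i=1,\dots,n$.

Let $f=e^{-V}$ be the density of $X$, let $\Delta_z$ be the Laplacian in $z$, and set
$$ S=\nabla_zV,\qquad w=\Delta_zf/f. $$
For standard normal covariates, $S=Z$ and $w=|Z|^2-q$. These are the weights used for average derivatives by H\"ardle and Stoker (1989) and for average Hessians by Li (1992). Integration by parts gives
$$ \delta:=E\{(v-\hat v)w\}=E\Delta_zv. $$
The Hessian of $v$ is positive semidefinite. Hence the single number $\delta$ controls all second derivatives in $z$, and $\sqrt\delta$ controls all mixed derivatives. If $\delta$ is small, $v$ is close to a function $v_1(t)+v_2(t)^\top z$ in which $v_2$ varies slowly. It remains to check $v_1$ and $v_2$, which requires smoothing in only $r$ dimensions.

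We estimate $\delta$ by the sample covariance
$$ U_0=\frac1{n(n-1)}\sum_{i\ne j}R_i\{w(X_i)-w(X_j)\}. $$
For $0<b\le1$, let $\mathcal Q_b$ be the partition of $\mathbb R^r$ into the cubes $b(k+[0,1)^r)$, $k\in\mathbb Z^r$. A cube $Q$ has centre $t_Q$ and weight $\lambda_Q=(1+|t_Q|)^{r+1}$, and we identify it with the slab $\{x:t\in Q\}$. For a vector function $\phi$ define a statistic of the type of Zheng (1996),
\begin{equation}\label{2.1}
U(b,\phi)=\frac1{n(n-1)b^r}\sum_{i\ne j}R_iR_j\,\phi(X_i)^\top\phi(X_j)\sum_{Q\in\mathcal Q_b}\lambda_Q1_Q(X_i)1_Q(X_j).
\end{equation}
We use two bandwidths, neither of which depends on $p$:
$$ h=n^{-2/(8+r)},\qquad H=n^{-1/(4+r)}. $$
Let $\phi_h(x)=(1,(t-t_Q)^\top/h)^\top$ for $t\in Q\in\mathcal Q_h$, and put $U_1=U(h,\phi_h)$ and $U_2=U(H,S)$. The test rejects for large values of
\begin{equation}\label{2.2}
\hat D_n=|U_0|+H|U_0|^{1/2}+|U_1|^{1/2}+|U_2|^{1/2}.
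\end{equation}

\section{Main results}
\subsection{Minimax rates for a known or normal covariate distribution}
Fix $\alpha\in(0,1/2)$. We use the following conditions.

\medskip
{\bf Assumption 1.} Model (\ref{1.1}) holds with $v\in\mathcal V$ and $E(\varepsilon^4|X)\le K$.

\medskip
{\bf Assumption 2.}

(a) $V$ is twice continuously differentiable, $K^{-1}I\preceq\nabla^2V\preceq KI$, and $|EX|\le K$.

(b) $\|\Delta f/f\|_4\le K\sqrt p$.

\medskip
{\bf Assumption 3.} Let $e=(\hat m-m)^2$. For a constant $K_1$, the following hold together with probability at least $1-\alpha/2$.

(a) $\|e\|_4\le K_1$. Moreover, either $\|e\|_2\le K_1n^{-1/2}$, or $\|e\|_2\le K_1(p/n)^{1/2}$ and $e$ is a function of at most $K_1$ linear forms in $x$.

(b) If $H_0$ is true, then $\|\hat v-v\|_2\le K_1(p/n)^{1/2}$.

\medskip
Assumption 1 covers errors independent of $X$. It also lets the higher moments depend on $X$, as in Feng and Song (2026). Assumption 2 holds for centred normal laws whose covariance eigenvalues are bounded away from zero and infinity. With a larger $K$, it holds for every product density satisfying (a), because $\Delta f/f$ is then a sum of $p$ independent centred terms. The first option in Assumption 3(a) is the familiar rate $n^{-1/4}$ for a nonparametric mean. The second is meant for linear and index models of the mean. Assumption 3(b) is the usual rate for $O(p)$ parameters. Section 4 verifies Assumption 3 in an example.

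\begin{theorem}\label{t1}
There are constants $C_0$ and $c_0>0$, depending only on $(r,K,K_1,\alpha)$, with the following properties. Suppose that Assumptions 1--3 hold and $r<p\le n$.

(1) Under $H_0$, $P(\hat D_n>C_0\rho_{n,p})\le\alpha$.

(2) For every $v\in\mathcal V$,
$$ P\{\|v-\hat v\|_1\le C_0(\hat D_n+\rho_{n,p})\}\ge1-\alpha. $$
Hence the test that rejects when $\hat D_n>C_0\rho_{n,p}$ has power at least $1-\alpha$ throughout $H_1(C\rho_{n,p})$, for any $C>C_0(C_0+1)$.

(3) Instead of Assumption 2, suppose that $X$ is normal with unknown mean and unknown nonsingular covariance, and that $p\le c_0n$. Standardize $X$ by the sample mean and covariance of the first half of the data, and take $S=Z$ and $w=|Z|^2$. Then (1) and (2) remain true.
\end{theorem}

Part (2) is an upper confidence bound for the error of the fitted variance function. It is valid for all $v\in\mathcal V$, and it has order $\rho_{n,p}$ when the model is right. A small value of $\hat D_n$ is therefore evidence in favour of the model.

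For the lower bound, the family must contain a curved function and must be of parametric size.

\medskip
{\bf Assumption 4.} The norms here refer to $N(0,I_p)$.

(a) $\mathcal M$ contains a function $v_0(x)=G(A^\top x)$ such that $G\ge1/K$, $G(t)-|t|^2/(2K)$ is convex, and $\|v_0\|_4\le K/2$.

(b) $\mathcal M$ is covered by at most $n^{Kp}$ balls of radius $1/n$ in $L_1$.

\medskip
Let $P_0$ be the null distribution with $X\sim N(0,I_p)$, $m=0$, $v=v_0$, and standard normal $\varepsilon$ independent of $X$. We say that a class $\mathcal P$ of distributions is \emph{undetectable} if every test based on the $2n$ observations satisfies
$$ P_0(\text{reject})+\sup_{P\in\mathcal P}P(\text{accept})\ge1-\alpha. $$

\begin{theorem}\label{t2}
There are $c>0$ and $n_0$, depending only on $(r,K,\alpha)$, with the following properties. Suppose that Assumption 4 holds, $n\ge n_0$ and $r<p\le n/\log n$. Consider distributions with $X\sim N(0,I_p)$ and $m=0$.

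(1) The class of those satisfying Assumption 1 and $H_1(c\rho_{n,p})$ is undetectable.

(2) The class of those with standard normal errors independent of $X$ that satisfy $H_1(c\min\{\rho_{n,p},n^{-1/4}\})$ is undetectable.
\end{theorem}

Where both theorems apply, $\rho_{n,p}$ is the minimax separation rate up to a constant factor. If $r\le4$ and $p\le\sqrt n$, then $\rho_{n,p}\le3n^{-1/4}$, so the rate cannot be improved even for independent normal errors. For a single index the three regimes are
$$
\rho_{n,p}\asymp\begin{cases}
n^{-4/9},& p\le n^{1/45},\\
p^{1/4}n^{-9/20},& n^{1/45}\le p\le n^{1/5},\\
(p/n)^{1/2},& n^{1/5}\le p\le n.
\end{cases}
$$
In the first regime the hardest alternatives have a wrong link. In the second they have small slopes in the other directions, and these slopes change along the index. In the third they have one additional index.

\subsection{Minimax rates for an unknown covariate distribution}
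For fixed $p$ the density of $X$ need not be known or smooth.

\medskip
{\bf Assumption 5.} $K^{-1}\le f/f_0\le K$ for some unknown density $f_0$ satisfying Assumption 2(a).

\medskip
Let $1/b_0$ be an integer. Partition $\mathbb R^p$ by the grid of boxes $B$ with sides $b_0h$ in the $t$ coordinates and $b_0$ in the $z$ coordinates. A box with centre $x_B$ has weight $(1+|x_B|)^{p+1}$. Let $\tilde U$ be (\ref{2.1}) with $b=h$, $\phi=1$, and these boxes and weights in place of the slabs. Smoothing along the index alone, with a fixed resolution in the other directions, follows Maistre and Patilea (2019). The new point is that this gives uniform power over $\mathcal V$.

\begin{theorem}\label{t3}
Suppose that Assumptions 1, 3 and 5 hold and $r<p\le n$. There are $b_0$ and $C_0$, depending only on $(p,r,K,K_1,\alpha)$, such that parts (1) and (2) of Theorem \ref{t1} hold with $|\tilde U|^{1/2}$ in place of $\hat D_n$ and $n^{-4/(8+r)}$ in place of $\rho_{n,p}$.
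\end{theorem}

Under Assumption 4 this rate is optimal, by Theorem \ref{t2}. The next theorem shows that its constant cannot be made polynomial in $p$ by any test.

\begin{theorem}\label{t4}
There are $c>0$ and $n_0$, depending only on $(r,K,\alpha)$, such that the following holds under Assumption 4 whenever $n_0\le n\le\exp(cp^{1/5})$. The class of all distributions with $m=0$ that satisfy Assumptions 1 and 2 and $H_1(c/\log n)$ is undetectable.
\end{theorem}

The densities in Theorem \ref{t4} are as regular as those in Theorem \ref{t1}. The difference is that the test is not told which one generated the data.

\section{Examples}
{\bf Example 1.} Let $X\sim N(0,I_p)$ and $m(x)=\beta^\top x$ with $|\beta|\le K_0$, where $K_0\ge\sqrt r$. Let
$$ \mathcal M=\{1+|\theta^\top x|^2:\ \theta\in\mathbb R^{p\times r},\ |\theta|\le K_0\}. $$
For $r=1$ this is the null hypothesis in model $H_{21}$ of Hu et al.\ (2022). Assumption 4 holds for large $K$, since $\mathcal M$ contains $1+x_1^2+\dots+x_r^2$ and the parametrization is Lipschitz into $L_1$.

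To verify Assumption 3, split the first half of the data again. On one part let $\hat\beta$ be the average of $X_iY_i$. Then $E|\hat\beta-\beta|^2\le Cp/n$ for all $v\in\mathcal V$, which gives (a). For (b), take a $1/4$-net of the unit sphere with at most $9^p$ points $u$. Under $H_0$, and given a bounded $\hat\beta$, the variable $\frac12(Y-\hat\beta^\top X)^2\{(u^\top X)^2-1\}$ has bounded variance and has mean $|\theta^\top u|^2+\{u^\top(\hat\beta-\beta)\}^2$. On the other part, estimate each of these means by a median of $Cp$ block averages. All the errors are then at most $C(p/n)^{1/2}$ with probability $1-\alpha/4$ (Lugosi and Mendelson, 2019, Theorem 2). Let $\hat\theta$ minimize the largest difference between $|\hat\theta^\top u|^2$ and the estimates. Then $\hat\theta\hat\theta^\top-\theta\theta^\top$ has operator norm at most $C(p/n)^{1/2}$ and rank at most $2r$, which gives (b). If there are fewer than $Cp$ observations, any member of $\mathcal M$ satisfies (b).

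Thus, under Assumption 1, the minimax rate in this example is $\rho_{n,p}$ for $r<p\le n/\log n$.

\medskip
{\bf Example 2.} In Example 1 take $r=1$, and let the true variance be $1+x_1^2+x_2^2$, with errors independent of $X$. By the argument in Case III of the Appendix, its $L_1$ distance from $\mathcal M$ is bounded below. Our test therefore detects it as soon as $n\ge Cp$.

Distance covariance gives this alternative much less weight. Put $X^\circ=(X_1,X_2)$ and $\eta=\sigma(X)\varepsilon/\{1+(\theta^\top X)^2\}^{1/2}$, with $\theta$ supported on the first two coordinates, as the least squares value is. Let $C_\eta$ be the doubly centred version of $|\eta-\eta'|$, where primes denote independent copies. Then
$$ dCov^2(X,\eta)=E\{C_\eta\,F(|X^\circ-X^{\circ\prime}|^2)\},\qquad F(s)=E(s+2\chi^2_{p-2})^{1/2}. $$
For $p\ge6$ we have $|F''|\le Cp^{-3/2}$. The constant and linear Taylor terms of $F$ contribute nothing, by the centring and because $(X^\circ,\eta)$ and $(-X^\circ,\eta)$ have the same law. Hence $dCov^2(X,\eta)\le Cp^{-3/2}$. The population counterpart $n\,dCov^2(X,\eta)$ of the statistic of Hu et al.\ (2022) therefore tends to zero when $n=o(p^{3/2})$. This agrees with the finding of Zhu et al.\ (2020) that distance covariance mainly responds to linear dependence in high dimension.

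\section{Discussion}
Under the conditions above, the exponent of $n$ in checking a convex variance model is set by the number of indices in the null model. The remaining covariates cost only a power of $p$, provided that their distribution is known or normal.

Three limitations should be stated. First, the critical value is a conservative constant derived from the assumed bounds; we have not studied bootstrap calibration or run simulations. Second, nothing is claimed for nonconvex alternatives. Third, when the errors are assumed independent of $X$ and $\rho_{n,p}$ is much larger than $n^{-1/4}$, the upper bound holds but we have not shown that it is sharp.

\section*{References}
{\parindent0pt\parskip3pt
[1] Arias-Castro, E., B. Pelletier, and V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. Journal of Nonparametric Statistics 30, 448--471.

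[2] Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. Communications in Mathematical Physics 214, 547--563.

[3] De, A., S. Nadimpalli, and R. A. Servedio (2023). Testing convex truncation. Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

[4] Dette, H., N. Neumeyer, and I. Van Keilegom (2007). A new test for the parametric form of the variance function in non-parametric regression. Journal of the Royal Statistical Society B 69, 903--917.

[5] Evans, L. C. and R. F. Gariepy (2015). Measure Theory and Fine Properties of Functions, revised edition. CRC Press.

[6] Feng, Y. and X. Song (2026). Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

[7] Guerre, E. and P. Lavergne (2002). Optimal minimax rates for nonparametric specification testing in regression models. Econometric Theory 18, 1139--1171.

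[8] Guo, X., T. Wang, and L. Zhu (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. Journal of the Royal Statistical Society B 78, 1013--1035.

[9] H\"ardle, W. and T. M. Stoker (1989). Investigating smooth multiple regression by the method of average derivatives. Journal of the American Statistical Association 84, 986--995.

[10] Hu, Y., H. Li, and F. Tan (2022). Testing the parametric form of the conditional variance in regressions based on distance covariance. arXiv:2205.08676.

[11] Ingster, Yu. I. and I. A. Suslina (2003). Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer.

[12] Kotekal, S. and S. Kundu (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

[13] Koul, H. L. and W. Song (2010). Conditional variance model checking. Journal of Statistical Planning and Inference 140, 1056--1072.

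[14] Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. Journal of the American Statistical Association 87, 1025--1039.

[15] Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. Foundations of Computational Mathematics 19, 1145--1190.

[16] Maistre, S. and V. Patilea (2019). Nonparametric model checks of single-index assumptions. Statistica Sinica 29, 113--138.

[17] Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Lecture Notes in Mathematics 1807, 169--187.

[18] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 167--241.

[19] Sen, B. and M. Meyer (2017). Testing against a linear regression model using ideas from shape-restricted estimation. Journal of the Royal Statistical Society B 79, 423--448.

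[20] Stute, W. and L. Zhu (2002). Model checks for generalized linear models. Scandinavian Journal of Statistics 29, 535--545.

[21] Tan, F. and L. Zhu (2019). Adaptive-to-model checking for regressions with diverging number of predictors. The Annals of Statistics 47, 1960--1994.

[22] Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press.

[23] Wang, L. and X.-H. Zhou (2007). Assessing the adequacy of variance function in heteroscedastic regression models. Biometrics 63, 1218--1225.

[24] Wei, Y., M. J. Wainwright, and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. The Annals of Statistics 47, 994--1024.

[25] Xu, M., M. Chen, and J. Lafferty (2016). Faithful variable screening for high-dimensional convex regression. The Annals of Statistics 44, 2624--2660.

[26] Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. Journal of Econometrics 75, 263--289.

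[27] Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. The Annals of Statistics 48, 3366--3394.
\par}

\section*{Appendix}
The positive constants $c$ and $C$ may change from line to line. They depend only on $(r,K,K_1,\alpha)$, except in the proof of Theorem 3.3, where they also depend on $p$. We use three known results.

\medskip
(F1) If $e^{-W}$ is a probability density on $\mathbb R^p$ and $W(x)-|x|^2/(2K)$ is convex, with values in $(-\infty,\infty]$, then this law is the image of $N(0,KI)$ under a $1$-Lipschitz map (Caffarelli, 2000).

(F2) Let $\xi,\zeta$ be independent standard normal vectors, $F$ a Lipschitz map into a Hilbert space, and $\Upsilon$ a continuous convex function. Then $E\Upsilon\{F(\xi)-EF(\xi)\}\le E\Upsilon\{\frac\pi2DF(\xi)\zeta\}$ (Pisier, 1986, Theorem 2.2).

(F3) If $F$ is real and $\Lambda$-Lipschitz, then $E\exp[s\{F(\xi)-EF(\xi)\}]\le\exp(s^2\Lambda^2/2)$ for all $s$. This is the Gaussian concentration inequality.

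\medskip
In the upper bounds we condition on the first half of the data, on the event in Assumption 3, and write $g=v-\hat v$. Then
\begin{equation}\tag{A.1}
E(R|X)=g+e,\qquad \Omega:=E(R^2|X)\le C(v^2+\hat v^2+e^2),\qquad \|\Omega\|_2\le C.
\end{equation}

We record two consequences of Assumption 2(a). Let $f_T$ be the density of $T$. The function $f_T(t)e^{|t|^2/(2K)}$ is log-concave by Pr\'ekopa's theorem, and $f_T(t)e^{K|t|^2/2}$ is log-convex by H\"older's inequality. So $\nabla\log f_T$ is $K$-Lipschitz. It has mean zero, and $E|T|\le C$ by (F1), so $|\nabla\log f_T(0)|\le C$. Since $f_T$ integrates to one, it follows that
\begin{equation}\tag{A.2}
|\nabla\log f_T(t)|\le C(1+|t|),\qquad f_T(t)\le Ce^{-|t|^2/(4K)}.
\end{equation}
Next let $a$ be a unit vector and let $E_a$ denote expectation given $X-aa^\top X$. Integration by parts gives $E_a(\partial_aV)^{2j}\le(2j-1)K\,E_a(\partial_aV)^{2j-2}$. As $\partial_a^2f/f=(\partial_aV)^2-\partial_a^2V$, we obtain
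\begin{equation}\tag{A.3}
E_a(\partial_aV)^4\le C,\qquad \|\partial_a^2f/f\|_4\le C,\qquad E_a(\partial_a^2f/f)=0.
\end{equation}

\medskip
{\bf Lemma A.1.} {\it Let $U$ be (\ref{2.1}) for a countable partition $\{Q\}$ of $\mathbb R^p$, weights $\lambda_Q\ge1$, and $\phi$ with values in $\mathbb R^d$. Suppose that, for all $Q$ and all unit vectors $a$,
\begin{equation}\tag{A.4}
\sum_Qb^r/\lambda_Q\le C,\qquad P(Q)\le Cb^r\lambda_Q^{-4},\qquad E\{(a^\top\phi)^4|X\in Q\}\le C\lambda_Q^2.
\end{equation}
Define a seminorm by $\mathcal N(u)^2=b^{-r}\sum_Q\lambda_Q|E(u\phi1_Q)|^2$, and let $\nu=(db^{-r})^{1/2}/n$. Then
\begin{equation}\tag{A.5}
\sum_Q|E(u\phi1_Q)|\le C\mathcal N(u),\qquad \mathcal N(u)\le C\|u\|_2,
\end{equation}
and with probability at least $1-\alpha/8$,
\begin{equation}\tag{A.6}
\tfrac12\mathcal N(g+e)^2-C\nu\le U\le2\mathcal N(g+e)^2+C\nu.
\end{equation}}

{\bf Proof.} The first bound in (A.5) is the Cauchy--Schwarz inequality. The second follows from $|E(u\phi1_Q)|^2\le C\lambda_QP(Q)E(u^21_Q)$.

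Let $\Xi$ be the vector with blocks $(b^{-r}\lambda_Q)^{1/2}R\phi1_Q$. Then $U$ is the $U$-statistic with kernel $\Xi_1^\top\Xi_2$, and $EU=|E\Xi|^2=\mathcal N(g+e)^2$. The matrix $\Gamma=E\Xi\Xi^\top$ is block diagonal. Each block has order $d$ and operator norm at most $Cb^{-r}\lambda_Q^2\{P(Q)E(\Omega^21_Q)\}^{1/2}$. Hence $|\Gamma|^2\le Cdb^{-r}$, and Hoeffding's variance formula gives
$$ \var U\le\frac4n|E\Xi|^2|\Gamma|+\frac2{n(n-1)}|\Gamma|^2\le C\{\mathcal N(g+e)^2\nu+\nu^2\}. $$
Chebyshev's inequality yields (A.6). \hfill$\Box$

\medskip
By (A.2) and (A.3), the lemma applies to $U_1$ and $U_2$. Call their seminorms $\mathcal N_1$ and $\mathcal N_2$. The bandwidths satisfy
\begin{equation}\tag{A.7}
\rho_1^2=h^4=h^{-r/2}/n,\qquad \rho_2^2=H^2\rho_3=(pH^{-r})^{1/2}/n,
\end{equation}
so the two values of $\nu$ are at most $C\rho_1^2$ and $\rho_2^2$. The next lemma is the main step of the upper bound. Its constant does not depend on $p$.

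\medskip
{\bf Lemma A.2.} {\it Under Assumption 2(a), $\delta=E(gw)\ge0$ and
$$ \|g\|_1\le C\{\delta+H\sqrt\delta+h^2+\mathcal N_1(g)+\mathcal N_2(g)\}. $$}

{\bf Proof.} We use only that $v$ and $\hat v$ are convex with bounded $L_2$ norms, and that $\hat v$ depends on $t$ alone. All terms are continuous in $g\in L_2$. A convex function is an increasing limit of maxima of finitely many affine functions, and these maxima can be mollified. So we may assume that $v$ and $\hat v$ are smooth with bounded first and second derivatives.

\emph{Step 1.} Let $E_Q$ be expectation given $T\in Q\in\mathcal Q_b$. We claim that every smooth Lipschitz vector function $F$ satisfies
\begin{equation}\tag{A.8}
E_Q|F-E_QF|\le CE_Q(b|\nabla_tF|+|\nabla_zF|).
\end{equation}
Use the coordinates $\tau=(t-t_Q)/b$ and $z$. Multiply the conditional density by $e^{-|\tau|^2/(2K)}$ and renormalize. This changes it by a factor between $c$ and $C$, since $\tau$ lies in a unit cube. The new law satisfies the hypothesis of (F1), because $V-|z|^2/(2K)$ is convex. Thus (F1) and (F2) give (A.8) for the new law. The inequality transfers back because $E_Q|F-E_QF|\le2E_Q|F-y|$ for every constant $y$.

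\emph{Step 2.} Integration by parts and (A.3) give $E\Delta_zv=\delta$ and $E\Delta_t(v+\hat v)\le C$. Since $\nabla^2v$ is positive semidefinite, $|\nabla_z^2v|\le\Delta_zv$ and $|\nabla_t\nabla_zv|^2\le\Delta_tv\,\Delta_zv$. Therefore
\begin{equation}\tag{A.9}
E|\nabla_z^2g|\le\delta,\qquad E|\nabla_t\nabla_zg|\le C\sqrt\delta,\qquad E|\nabla_t^2g|\le C.
\end{equation}
Apply (A.8) to $F=\nabla_zg$ on each $Q\in\mathcal Q_H$, and note that $E(1_Q\nabla_zg)=E(gS1_Q)$. Summing over $Q$ and using (A.5), we get
\begin{equation}\tag{A.10}
E|\nabla_zg|\le C\{\mathcal N_2(g)+\delta+H\sqrt\delta\}.
\end{equation}

\emph{Step 3.} For $Q\in\mathcal Q_h$, let $\ell_Q$ be the affine function of $t$ with slope $E_Q\nabla_tg$ and with $E_Q\ell_Q=E_Qg$. Apply (A.8) first to $g-\ell_Q$ and then to $\nabla_tg$. By (A.9),
\begin{equation}\tag{A.11}
\sum_QE(|g-\ell_Q|1_Q)\le C(h^2+h\sqrt\delta+E|\nabla_zg|).
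\end{equation}
Call $Q$ central if $|t_Q|\le2\sqrt r/h$. On a central cube, $\log f_T$ oscillates by at most $C$, by (A.2). So $E_Q\phi_h\phi_h^\top\succeq cI$. Since $\ell_Q$ is linear in the bounded vector $\phi_h$,
$$ E_Q|\ell_Q|\le C|E_Q(\ell_Q\phi_h)|\le C|E_Q(g\phi_h)|+CE_Q|g-\ell_Q|. $$
The other cubes lie in $\{|t|>1/h\}$. Their contribution to $\|g\|_1$ is at most $\|g\|_2P(|T|>1/h)^{1/2}\le Ch^2$. Sum over $Q$, and use (A.5), (A.10), (A.11) and $h\sqrt\delta\le h^2+\delta$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 3.1.} By Assumption 2(b) and (A.3), $Ew=0$ and $\|w\|_4\le C\sqrt p$. The statistic $U_0$ has kernel $\frac12(R_1-R_2)\{w(X_1)-w(X_2)\}$, so
\begin{equation}\tag{A.12}
EU_0=\cov(g+e,w),\qquad \var U_0\le Cn^{-1}\|\Omega\|_2\|w-Ew\|_4^2\le C\rho_3^2.
\end{equation}
Suppose that $u$ is a function of $k$ linear forms. The $z$ space has an orthonormal basis such that $u$ is constant along all but at most $k$ of its vectors. Expanding $w$ in this basis and using (A.3) gives
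\begin{equation}\tag{A.13}
|\cov(u,w)|\le Ck\|u\|_2.
\end{equation}
Thus $|\cov(e,w)|\le C\rho_3$ under either option of Assumption 3(a). Work on the event that $|U_0-EU_0|\le C\rho_3$ and that (A.6) holds for $U_1$ and $U_2$. Its conditional probability is at least $1-3\alpha/8$.

(1) Under $H_0$, $g$ is a function of $2r$ linear forms and $\|g\|_2+\|e\|_2\le C\rho_3$. Hence $|U_0|\le C\rho_3$ by (A.13), and $|U_1|+|U_2|\le C\rho_{n,p}^2$ by (A.5)--(A.7). As $H\sqrt{\rho_3}=\rho_2$, we obtain $\hat D_n\le C\rho_{n,p}$.

(2) For any $v\in\mathcal V$ we have $\delta\le|U_0|+C\rho_3$. Also, for $j=1,2$,
$$ \mathcal N_j(g)\le\mathcal N_j(g+e)+C\|e\|_2\le C(|U_j|^{1/2}+\rho_{n,p}). $$
Lemma A.2 now gives the claim. The statement on power follows because $\hat v\in\mathcal M$.

(3) The hypotheses and Assumptions 1 and 3 are unchanged by an affine transformation of $x$. With probability at least $1-\alpha/8$, a standardized new observation has law $N(\mu,\Sigma)$ with
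$$ |\mu|+\|\Sigma-I\|_{\rm op}\le C\rho_3\le1/2; $$
see Vershynin (2018, Theorem 4.6.1). This law satisfies Assumption 2(a), so Lemma A.2 holds with the true score $S^*=\nabla_zV$ and the true $\delta$.

Both $Z$ and $(Z-S^*)/\rho_3$ are affine in $x$, with bounded intercept and bounded operator norm. Hence both satisfy (A.4). By (A.5), replacing $S^*$ with $Z$ changes $\mathcal N_2(g)$ by at most $C\rho_3$.

Let $\Pi$ be the projection on the $z$ space, and let $M_u=E(u\nabla^2f/f)$ be the mean Hessian of $u$. For normal $X$,
$$ \cov(u,|Z|^2)=\tr(\Sigma\Pi\Sigma M_u)+2\mu^\top\Pi\cov(X,u),\qquad \|M_u\|_{\rm op}+|\cov(X,u)|\le C\|u\|_2. $$
If $u$ depends on $k$ linear forms, $M_u$ has rank at most $k$. So (A.13) holds for $w=|Z|^2$, and so does (A.12). Finally, $M_v$ and $M_{\hat v}$ are positive semidefinite, $\tr(\Pi M_g)=\delta$, and $\tr(M_v+M_{\hat v})\le\delta+C$. Therefore
$$ |\cov(g,|Z|^2)-\delta|\le C\rho_3(\delta+1). $$
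For small $c_0$ this gives $\delta\le2|\cov(g,|Z|^2)|+C\rho_3$. The proofs of (1) and (2) now apply. \hfill$\Box$

\medskip
The lower bounds use the second moment method (Ingster and Suslina, 2003) in the following form.

\medskip
{\bf Lemma A.3.} {\it Let $\xi$ be standard normal in $\mathbb R^D$, and let $L_\xi=dP_\xi/dP_0$ be probability densities. Suppose that $\xi\mapsto L_\xi$ is $\Lambda$-Lipschitz into $L_2(P_0)$, and put $\beta=\|E_\xi L_\xi-1\|_{L_2(P_0)}$. If $n\beta^2+n\Lambda^2\sqrt D$ is below a constant depending only on $\alpha$, then the total variation distance between $E_\xi P_\xi^{2n}$ and $P_0^{2n}$ is at most $\alpha/2$.}

\medskip
{\bf Proof.} Write $L_\xi-1=\bar l+l_\xi$ with $E_\xi l_\xi=0$, and let $\xi'$ be an independent copy of $\xi$. By the Cauchy--Schwarz inequality, the chi-square divergence satisfies
$$ 1+\chi^2\le Ee^{2n\langle L_\xi-1,L_{\xi'}-1\rangle}\le e^{2n\beta^2}\;Ee^{4n\langle\bar l,l_\xi\rangle}\;\big(Ee^{4n\langle l_\xi,l_{\xi'}\rangle}\big)^{1/2}. $$
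The middle factor is at most $e^{8n^2\beta^2\Lambda^2}$ by (F3). For the last one, apply (F2) in $\xi$ and then in $\xi'$. This gives
$$ Ee^{4n\langle l_\xi,l_{\xi'}\rangle}\le E\exp\{\pi^2n\,\zeta^\top(Dl_\xi)^*(Dl_{\xi'})\zeta'\}\le(1-\pi^4n^2\Lambda^4)^{-D/2}, $$
because the $D\times D$ matrix in the exponent has operator norm at most $\Lambda^2$. So $\chi^2$ is as small as we wish. \hfill$\Box$

\medskip
{\bf Proof of Theorem 3.2.} Now $(t,z)$ are the coordinates belonging to $v_0$. Let $\rho$ be the largest of $\rho_1,\rho_2,\rho_3$. We construct random alternatives $v=v_0+g$ with $g$ of size $\epsilon\rho$. For part (1) set $\iota=0$ and $\epsilon=\epsilon_0$. For part (2) set $\iota=1$ and $\epsilon=\epsilon_0\min(1,n^{-1/4}/\rho)$. In both parts $\iota n(\epsilon\rho)^4\le\epsilon_0^4$. The constants below do not depend on $\epsilon$, and we choose first $\epsilon_0$ small and then $n_0$ large.

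\emph{The errors.} Put $a=g/v_0$, and let $\varphi$ be the standard normal density. In part (2), $Y/\sqrt{v_0}$ given $X$ is $N(0,1+a)$. In part (1), fix a bounded even $\psi$ with $\int\psi\varphi=0$ and $\int y^2\psi\varphi=1$, and a small constant $a_0>0$. Give $Y/\sqrt{v_0}$ the conditional density $(1+a\psi)\varphi$ where $|a|\le a_0$, and the law $N(0,1+a)$ elsewhere. In both parts $E(Y|X)=0$, $\var(Y|X)=v$ and $E(\varepsilon^4|X)\le4$.

For $|a|,|a'|\le a_0$, the likelihood ratio $\mathcal L(a)\in L_2(\varphi)$ is Lipschitz in $a$ and satisfies
\begin{equation}\tag{A.14}
\|\mathcal L(a)-1-a\mathcal L'(0)\|\le C\iota a^2,\qquad \langle\mathcal L(a),\mathcal L(a')\rangle\le1+\|\mathcal L'(0)\|^2aa'+\iota a^2a'^2.
\end{equation}
Indeed, $\mathcal L$ is affine in part (1), and in part (2) the inner product equals $(1-aa')^{-1/2}$.

Let $\bar a$ be $a$ truncated to $[-a_0,a_0]$. In each case below, every realization of $g$ satisfies
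\begin{equation}\tag{A.15}
\|g\|_4\le C\epsilon\rho,\qquad P\{|a(X)|>a_0\}\le n^{-4}.
\end{equation}
Hence $\|v\|_4\le K$ and $\|a-\bar a\|_2\le C/n$. Using $\bar a$ in place of $a$ changes the law of the sample by at most $2n^{-3}$ in total variation. It is therefore enough to prove two things: the mixture built from $\bar a$ is within $\alpha/2$ of $P_0^{2n}$, and $v$ satisfies $H_1(c\epsilon\rho)$ with probability tending to one.

\emph{Cases I and II: $\rho=\rho_1$ or $\rho=\rho_2$.} We treat these together, with
$$ (b,d,\gamma,\tilde z)=(h,1,1,1)\ \text{ in Case I},\qquad (b,d,\gamma,\tilde z)=(H,q,\rho_3/\rho_2,z)\ \text{ in Case II}. $$
In both cases $\gamma\le1$ and $b^2\gamma=\rho$. Let $J=\{k\in\mathbb Z^r:|k|_\infty\le1/b\}$. For $y\in\mathbb R^J$, extended by $y_k=0$ outside $J$, define
$$ \Psi(\tau,y)=\log\sum_{k\in\mathbb Z^r}\exp(y_k-|\tau-k|^2/2),\qquad \tau\in\mathbb R^r. $$
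Let $\omega_k$ be the $k$th term divided by the sum, and let $j$ be a lattice point nearest to $\tau$. Then
\begin{equation}\tag{A.16}
\omega_k\le C\exp(|y_k|+|y_j|-|\tau-k|^2/2).
\end{equation}
Take independent $\xi_k\sim N(0,I_d)$, $k\in J$, and let $u_k$ be the projection of $\xi_k/\sqrt d$ on the unit ball. Put $W_k=\sqrt d\,u_{k1}$. These variables are symmetric, $|W_k|\le|\xi_{k1}|$, and
$$ P(|W_k|\ge1/2)\ge P(|\xi_{k1}|\ge1)-P(|\xi_k|>2\sqrt d)\ge c. $$
With $\bar\Psi(\tau,s)=E\Psi(\tau,sW)$, define
$$ g_\xi(x)=\epsilon b^2\{\Psi(\tau,y)-\bar\Psi(\tau,\gamma)\},\qquad \tau=t/b,\quad y_k=\gamma u_k^\top\tilde z. $$
For fixed $x$, the vector $y$ has the law of $\gamma\varsigma W$, where $\varsigma=|\tilde z|/\sqrt d$. For fixed $\xi$, each $y_k/\gamma$ is independent of $T$, and is either bounded by one or centred normal with variance at most one.

(i) \emph{Convexity and size.} The function $\Psi+|\tau|^2/2$ is the logarithm of a sum of exponentials of affine functions of $x$, so it is convex. Its Hessian in $\tau$ is at most $\sum_k\omega_k|\tau-k|^2I$. By (A.16), the Hessian of $b^2\{\bar\Psi(\tau,\gamma)+|\tau|^2/2\}$ in $t$ is therefore at most $CI$. Assumption 4(a) then shows that $v_0+g_\xi$ is convex for small $\epsilon_0$.

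Some $k\notin J$ lies within $C/b$ of $\tau$, so $\Psi\ge-C/b^2$. Also $\bar\Psi(\tau,\gamma)\le C$. Hence $g_\xi\ge-C\epsilon$ and $v>0$. By (A.16),
$$ |\Psi(\tau,y)-\Psi(\tau,0)|\le C\sum_k|y_k|\exp(|y_k|+|y_j|-|\tau-k|^2/2). $$
This gives $|\bar\Psi(\tau,\gamma)-\Psi(\tau,0)|\le C\gamma$, and $\|g_\xi\|_s\le C_s\epsilon\rho$ for all $s$ and $\xi$. Since $\rho\le b^2$ and $b$ is a negative power of $n$, (A.15) follows from Markov's inequality.

(ii) \emph{Lipschitz constant.} The derivative of $g_\xi$ with respect to $(u_k)$ in the direction $(\zeta_k)$ is $\epsilon\rho\sum_k\omega_k\zeta_k^\top\tilde z$. By Jensen's inequality and (A.16), its squared $L_2$ norm is at most
$$ (\epsilon\rho)^2\sum_kE\{\omega_k(\zeta_k^\top\tilde Z)^2\}\le C(\epsilon\rho)^2\sum_k|\zeta_k|^2Ee^{-|T/b-k|^2/2}\le C(\epsilon\rho)^2b^r\sum_k|\zeta_k|^2. $$
This holds on the whole product of unit balls, and $\xi\mapsto u$ is $d^{-1/2}$-Lipschitz. So $g_\xi$ and $\mathcal L(\bar a_\xi)$ are $\Lambda$-Lipschitz in $\xi$ with $\Lambda^2=C(\epsilon\rho)^2b^r/d$. The dimension of $\xi$ is $D\le Cdb^{-r}$. By (A.7) and $p\le(r+1)q$,
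$$ n\Lambda^2\sqrt D\le C\epsilon^2n\rho^2(b^r/d)^{1/2}\le C\epsilon^2. $$

(iii) \emph{Mean.} In Case I, $E_\xi g_\xi=0$. In Case II, $\partial_s\bar\Psi(\tau,0)=0$ and $0\le\partial_s^2\bar\Psi\le E\sum_k\omega_kW_k^2$. For $s\ge0$ we have $\omega_k\le\omega_k^{1/(1+s)}$, so (A.16) gives $\partial_s^2\bar\Psi\le C(1+s)^{r/2}$. Hence
$$ |E_\xi g_\xi(x)|=\epsilon b^2|\bar\Psi(\tau,\gamma\varsigma)-\bar\Psi(\tau,\gamma)|\le C\epsilon b^2\gamma^2|\varsigma-1|(1+\varsigma)^{r+1}. $$
Here $b^2\gamma^2=\rho_3$ and $q\varsigma^2\sim\chi_q^2$. Thus $\|E_\xi g_\xi\|_2\le C\epsilon\rho_3/\sqrt q\le C\epsilon n^{-1/2}$. By (A.14) and (A.15),
$$ \beta\le C\{\epsilon n^{-1/2}+\iota(\epsilon\rho)^2+n^{-1}\}. $$
Lemma A.3 now gives the bound on total variation.

(iv) \emph{Separation.} Fix $x$ with $|t|_\infty\le1/2$ and $1/2\le\varsigma\le2$. Such points have probability at least $c$, and for them $j\in J$. With $\xi$-probability at least $1/2$, the terms with $k\ne j$ in the sum defining $\Psi$ total at most $C$. On this event $\Psi$ is increasing in $y_j$, with slope at least $c$ for $|y_j|\le1$. Independently, each of the events $y_j\ge\gamma/4$ and $y_j\le-\gamma/4$ has probability at least $c$. So $E_\xi|g_\xi(x)-s|\ge c\epsilon\rho$ for every real $s$.

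It follows that $E_\xi\|v-v'\|_1\ge c\epsilon\rho$ for every fixed function $v'\in L_1$. By (ii) and (F3),
$$ P_\xi(\|v-v'\|_1\le c\epsilon\rho/2)\le\exp(-c'db^{-r}). $$
In Case II, $db^{-r}=qH^{-r}$. In Case I, $\rho_3\le\rho_1$ means that $p\le h^{-r/2}$. In both cases $db^{-r}/(p\log n)\to\infty$, and $n\epsilon\rho\to\infty$. A union bound over the centres in Assumption 4(b) proves the separation.

\emph{Case III: $\rho=\rho_3$.} Let $u$ be uniform on the unit sphere of $\mathbb R^q$, and put
$$ g_u(x)=\epsilon\rho\,\kappa(u^\top z),\qquad \kappa(s)=(1+s^2)^{1/2}-\int(1+y^2)^{1/2}\varphi(y)\,dy. $$
Then $v$ is positive and convex. Since $P(|a|>a_0)\le2\exp\{-c/(\epsilon\rho)^2\}$ and $\rho^2\le1/\log n$, (A.15) holds. The function $\kappa$ is even and centred, so its Hermite expansion gives $E(a_ua_{u'})\le C(\epsilon\rho)^2(u^\top u')^2$. By (A.15), truncation changes this expectation by at most $Cn^{-2}$. Hence (A.14) yields
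$$ 1+\chi^2\le E\exp\{C\epsilon^2q(u^\top u')^2+C\iota n(\epsilon\rho)^4+C/n\}. $$
The moments of $q(u^\top u')^2$ are at most those of $\chi_1^2$. So the right side is arbitrarily close to one.

For the separation, let $v'$ be any function of $r$ indices. The span of $u$ and the $t$ directions has dimension $r+1$. It therefore contains a unit vector $o$ along which $v'$ is constant. Write $X=X_\perp+so$, where $s$ is standard normal and independent of $X_\perp$. With probability at least $1/2$, the $u$ coordinate of $X_\perp$ lies in $[-1,1]$. On this event $s\mapsto v(X_\perp+so)$ is $c\epsilon\rho$-strongly convex on $[-1,1]$. Its second differences with step $1/2$ are then at least $c\epsilon\rho$, so its $L_1$ distance on $[-1,1]$ from every constant is at least $c\epsilon\rho$. Thus $\|v-v'\|_1\ge c\epsilon\rho$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 3.3.} Write $f_0=e^{-V_0}$. The bounds (A.2) hold for $f_0$ itself, with constants depending on $p$. So the boxes satisfy (A.4) with $b=h$, and Lemma A.1 applies to $\tilde U$ with $\nu=h^4$. As in the proof of Theorem 3.1, it is enough to show that
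\begin{equation}\tag{A.17}
\|g\|_1\le C\sum_B|E(g1_B)|+Ch^2.
\end{equation}

The noncentral cubes of $\mathcal Q_h$ again contribute at most $Ch^2$. Let $Q$ be central, and let $z_Q$ minimize $V_0(t_Q,\cdot)$. Then $|z_Q|\le C(1+|t_Q|)$ and $h|\nabla_tV_0(t_Q,z_Q)|\le C$. Use the coordinates $y=((t-t_Q)/h,\,z-z_Q)$ and expand $V_0$ at $(t_Q,z_Q)$. This shows that the conditional density given $T\in Q$ is at least $c$ on $I=[-1/2,1/2]^p$, and that $E_Q|y|\le C$. In these coordinates the boxes are cubes of side $b_0$.

Let $s$ be convex and integrable. On the middle half of a cube, the absolute value and the Lipschitz constant of $s$ are bounded by a constant times the integral of $|s|$ over the cube (Evans and Gariepy, 2015, Theorem 6.7). Applying this to $I/4$ and taking a supporting plane at zero gives $s(y)\ge-C(1+|y|)\int_{I/4}|s|$. Hence
$$ E_Q|s|=E_Qs+2E_Qs_-\le|E_Qs|+CE_Q(|s|1_{I/4}). $$
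If $b_0\le1/8$, the boxes meeting $I/4$ lie in $I/2$. On each of them $s$ oscillates by at most $Cb_0E_Q|s|$. Therefore
$$ E_Q(|s|1_{I/4})\le\sum_{B\subset Q}|E_Q(s1_B)|+Cb_0E_Q|s|. $$
These constants do not depend on $b_0$. For small $b_0$ we conclude that $E_Q|s|\le C\sum_{B\subset Q}|E_Q(s1_B)|$.

Apply (A.11) under $f_0$ to the function $\hat v$ of $t$ alone, after approximating it by a smooth function. This gives affine functions $\ell_Q$ with $\sum_QE(|\hat v-\ell_Q|1_Q)\le Ch^2$. Taking $s=v-\ell_Q$ on each central cube and summing proves (A.17). \hfill$\Box$

\medskip
{\bf Proof of Theorem 3.4.} We perturb $v_0$ by a smooth maximum of many random linear forms, in the spirit of the random polytopes of Nazarov (2003). Under the normal law this perturbation is correlated with $|X|$. We remove the correlation by a small change of the density.

\emph{The perturbation.} In this proof $\tau=(10\log n)^{1/2}$, and $M=\lceil1/\bar\Phi(\tau)\rceil\le C\tau e^{\tau^2/2}$, where $\bar\Phi$ is the standard normal tail. By the choice of $c$ in the theorem, $\tau^5/\sqrt p$ is as small as we wish. Let $\xi_1,\dots,\xi_M$ be independent $N(0,I_p)$, and let $u_k$ be the projection of $\xi_k/\sqrt p$ on the ball of radius $1.1$. Define
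$$ \Psi_\xi(x)=\log\Big\{1+\sum_{k\le M}\sum_\pm e^{2\tau(\pm u_k^\top x-\tau)}\Big\}. $$
This function is nonnegative, even and convex, with $|\nabla\Psi_\xi|\le C\tau$ and $\Delta\Psi_\xi\le C\tau^2$.

Put $s=|x|-\sqrt p$ and $W_k=\sqrt p\,u_{k1}$. For fixed $x$, $\Psi_\xi(x)$ has the law of the variable $\Psi(s)$ obtained by replacing $u_k^\top x$ with $(1+s/\sqrt p)W_k$. We have $|W_k|\le|\xi_{k1}|$. With probability at least $1-Me^{-cp}$, $W_k=\xi_{k1}$ for all $k$. Write $W^*=\max_k|W_k|$. Then
$$ 2\tau(W^*-\tau)\le\Psi(0)\le2\tau(W^*-\tau)_++\log\Big\{1+2\sum_k\min(1,e^{2\tau(|W_k|-\tau)})\Big\}. $$
Each term of the last sum has mean at most $C\bar\Phi(\tau)$. Also $P\{\tau(W^*-\tau)>y\}\le Ce^{-y}$, and for each fixed $y\ge0$ this probability is bounded away from zero when $n$ is large. Hence $E\Psi(0)\le C$, and for some constant $C_1$ both $P\{\Psi(0)\le C_1\}$ and $P\{\Psi(0)\ge C_1+1\}$ are at least $c$.

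Further, $|\Psi'(s)|\le2\tau W^*/\sqrt p$ and $0\le\Psi''(s)\le(2\tau W^*)^2/p$, with $E(W^*)^2\le C\tau^2$. So for $|s|\le2\tau$, the first two derivatives of
$$ m_1(s)=E\Psi(s),\qquad m_2(s)=Ee^{-\Psi(s)},\qquad m_3(s)=\cov\{\Psi(s),e^{-\Psi(s)}\} $$
are bounded by $C\tau^2/\sqrt p$. The two probability bounds at $s=0$ then give
\begin{equation}\tag{A.18}
m_3(s)\le-c,\qquad \inf_yE|\Psi(s)-y|\ge c,\qquad |s|\le2\tau.
\end{equation}

\emph{The density.} Let $\chi$ be a fixed smooth function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put
$$ \vartheta(s)=\chi(s/\tau)\frac{m_1(0)-m_1(s)}{m_3(s)},\qquad B_\xi(x)=\vartheta(s)\{e^{-\Psi_\xi(x)}-m_2(s)\}. $$
This choice gives
\begin{equation}\tag{A.19}
E_\xi B_\xi(x)=0\ \text{ for all }x,\qquad E_\xi\big[\{1+B_\xi(x)\}\{\Psi_\xi(x)-m_1(0)\}\big]=0\ \text{ for }|s|\le\tau.
\end{equation}
We have $|\vartheta|+|\vartheta'|+|\vartheta''|\le C\tau^3/\sqrt p$. Hence
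$$ |B_\xi|+|\nabla B_\xi|+\|\nabla^2B_\xi\|_{\rm op}\le C\tau^5/\sqrt p,\qquad |\Delta B_\xi|\le C\tau^3. $$
Let $\varphi_p$ be the $N(0,I_p)$ density and $f_\xi=(1+B_\xi)\varphi_p/z_\xi$, with normalizing constant $z_\xi$. Then $f_\xi$ is even, $1/2\le f_\xi/\varphi_p\le2$, and the Hessian of $-\log f_\xi$ lies between $I/2$ and $2I$. Moreover,
$$ \Delta f_\xi/f_\xi=|x|^2-p+(\Delta B_\xi-2x^\top\nabla B_\xi)/(1+B_\xi), $$
which has $L_4$ norm at most $4\sqrt p$. So $f_\xi$ satisfies Assumption 2.

\emph{The alternatives.} Let $X$ have density $f_\xi$, and for a small constant $\epsilon$ let
$$ v_\xi=v_0+\epsilon\tau^{-2}\{\Psi_\xi-m_1(0)\},\qquad a_\xi=v_\xi/v_0-1. $$
Generate the errors as in part (1) of Theorem 3.2. From now on, norms refer to $\varphi_p$. We have $\Psi_\xi\le2\tau\max_k|u_k^\top x|+\tau^2$. So $\|\Psi_\xi\|_4\le C\tau^2$, and Assumption 1 holds under $f_\xi$. Also $|a_\xi|\le C\epsilon\le a_0$ unless $\max_k|u_k^\top X|>2\tau$. That event has probability at most $4Me^{-2\tau^2/1.21}\le n^{-8}$. As before, we may therefore use the likelihood ratio
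$$ L_\xi=(1+B_\xi)(1+\bar a_\xi\psi)/z_\xi. $$

In the sum defining $\Psi_\xi$, the normalized weight of the term $(k,\pm)$ is at most
$$ \min\{1,e^{2\tau(\pm u_k^\top x-\tau)}\}\le e^{\tau(\pm u_k^\top x-\tau)}. $$
For $|u|\le1.1$ and standard normal $X$,
$$ E\{e^{\tau(u^\top X-\tau)}(\zeta^\top X)^2\}\le C\tau^2e^{-0.39\tau^2}|\zeta|^2. $$
The argument of step (ii) above shows that $\xi\mapsto\Psi_\xi$ is $\Lambda$-Lipschitz into $L_2$, with $\Lambda^2=C\tau^4e^{-0.39\tau^2}/p$. After enlarging $C$, the same holds for $B_\xi$, $z_\xi$ and $L_\xi$. Here $D=Mp$, so
$$ n\Lambda^2\sqrt D\le Cn\tau^5e^{-0.14\tau^2}\to0. $$
By (A.19) and (F3), $E_\xi z_\xi=1$ and $E_\xi|z_\xi-1|\le C\Lambda$. The region $|s|>\tau$ has probability at most $n^{-4}$. So (A.19) gives $\beta\le C(\Lambda+n^{-2})$, and Lemma A.3 applies.

Finally, (A.18) gives $E_\xi\|v_\xi-v'\|_1\ge c\epsilon\tau^{-2}$ for every fixed $v'\in L_1$. By (F3), the distance is at least half of this, except with probability $\exp(-c/\Lambda^2)\le\exp(-n^3p)$. A union bound over the centres in Assumption 4(b), together with $f_\xi\ge\varphi_p/2$, shows that $H_1(c/\log n)$ holds with probability tending to one. \hfill$\Box$

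\end{document}
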